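# Set-based Hands-off Control under Large Measurement Noise and Small Process Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hands-off scheme of Sperilă, Olaru and Drobot is guaranteed to switch its controller off when the closed-loop response to all noise fits inside an inner set. We replace this hypothesis by one that allows large measurement noise, provided that the process noise is small. For plants with no eigenvalue outside the unit circle, any policy that respects the constraints can be turned into a hands-off controller, as long as the inner set contains the difference set of the measurement noise in its interior. For symmetric inner sets, these two requirements are also necessary. For null-controllable plants with sufficiently wide constraints, we bound the smallest attainable inner set in terms of the product of the unstable eigenvalues, and we give lower bounds valid for every causal controller.

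**Index Terms:** command switching, hands-off control, measurement noise, set-membership estimation

## I. Introduction

Hands-off control was first studied as the problem of minimizing the time during which an actuator is used [2]. A spatial version was introduced in [1]: the plant drifts while it is known to be in a region $\mathcal S$, and otherwise a controller acts until a noisy measurement certifies that the state lies in an inner set $\Omega_I$. The main result there, [1, Thm. III.1], guarantees constraint satisfaction and a bounded return time for a stabilizing linear controller. It requires $\Omega_I$ to accommodate the entire closed-loop response to the measurement noise. That noise is therefore assumed small, and observer-based remedies are left open in [1, Rem. II.1].

The same requirement arises in tube-based output feedback [3] and in finite-horizon affine synthesis [4], [5], since these methods place the state in its target at a *prescribed* instant. Hands-off control only needs the test to succeed at *some* instant within a bounded window. We exploit this difference: noise that keeps defeating the test also reveals information about the state. This gives three results.

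1. Theorem III.1 obtains all the conclusions of [1, Thm. III.1], with the same switching law, from any policy that satisfies the constraints with a margin in the process noise. Linearity, closed-loop stability and the bound on the noise response are replaced by explicit conditions on the process noise and on the unstable eigenvalues.
2. Theorem III.2 treats plants of spectral radius at most one. For symmetric inner sets, it gives a necessary and sufficient condition for solvability under sufficiently small process noise.
3. Theorem III.3 bounds, from both sides, the smallest inner set attainable by any causal controller when the constraints are wide. Already with two states, the hypotheses of [1] can require an arbitrarily larger set.

Our estimator combines set-membership filtering [6] with the centre-of-gravity method [7], [8], and its analysis uses a slab version of Grünbaum's inequality [9]; see [10] for other non-central cuts. Counting the falsifications of a consistent model is in the spirit of [11], and splitting the state into a convex combination comes from interpolating control [12]. Recurrence as a relaxation of invariance is studied in [13], and the balance between volume growth and information is familiar from data-rate theorems [14]. In those two works the designer chooses the encoder, whereas here the noise decides what is revealed.

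Section II states the problem, Section III the results, and Section IV two examples. Section V concludes, and all proofs are in the appendix.

## II. Preliminaries

### A. Notation

The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference, and $\mathcal B_\alpha$ is the closed Euclidean ball of radius $\alpha$ about the origin.

Given $A\in\mathbb R^{n\times n}$, let $L$ be its invariant subspace for the eigenvalues of modulus at least one. Let $\Pi$ be the spectral projection onto $L$, and set
$$\Pi_s:=I-\Pi,\qquad r:=\dim L,\qquad M:=|\det (A|_L)|,$$
with $M:=1$ if $r=0$. Unless stated otherwise, volumes and centroids are taken in $L$. For $g\ge1$, put $\varphi_0(g):=0$ and, for $r\ge1$,
$$\varphi_r(g):=1-\Big(1-\frac1{(r+1)g}\Big)^r .$$
Note that $\varphi_r(1)<1-1/\mathrm e$ and $\varphi_r(g)\le r/((r+1)g)$.

### B. Problem Statement

As in [1], the plant is
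$$\begin{aligned}x[k+1]&=Ax[k]+\sigma[k]Bu[k]+(1-\sigma[k])d[k]+w[k],\\ y[k]&=x[k]+v[k],\end{aligned}\tag{1}$$
with $d[k]\in\mathcal D$, $w[k]\in\mathcal W$, $v[k]\in\mathcal V$ and $\sigma[k]\in\{0,1\}$.

**Assumption II.1.** The sets $\mathcal D,\mathcal V,\mathcal U$, the sets $\Omega_I\subseteq\mathcal S\subseteq\mathcal X$, and all process noise sets are polytopes with the origin in their interiors.

Define
$$\mathcal N:=\mathcal V\oplus(-\mathcal V),\qquad \mathcal S_c(\mathcal W):=\operatorname{conv}(\mathcal S,\,A\mathcal S\oplus\mathcal W\oplus\mathcal D),$$
along with $\mathcal R_S:=\mathcal S\ominus(-\mathcal V)$ and $\mathcal R_I:=\Omega_I\ominus(-\mathcal V)$. We keep the switching law of [1, Alg. 1]. With $\sigma[k_0-1]:=0$, it sets $\sigma[k]=0$ exactly when
$$\big(\sigma[k-1]=0,\ y[k]\in\mathcal R_S\big)\quad\text{or}\quad\big(\sigma[k-1]=1,\ y[k]\in\mathcal R_I\big),\tag{2}$$
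and in that case $u[k]=0$. A maximal run of instants with $\sigma=1$ is an *activation*.

The hands-off problem is *solvable* if some deterministic causal function of the measurements ensures the following, for every $x[k_0]\in\mathcal S_c(\mathcal W)$ and all admissible $d,w,v$:

- a) $x[k]\in\mathcal X$ and $u[k]\in\mathcal U$ for all $k\ge k_0$;
- b) every activation lasts at most $T_{\max}$ steps, for a fixed $T_{\max}$;
- c) $\sigma[k]=0$ implies $x[k]\in\mathcal S$.

In [1, Thm. III.1], these properties are proved for a linear controller that is reset at each activation. Its closed-loop matrices $A_{CL},B_{CL},C_{CL},D_{CL}$ have input $(w,v)\in\mathcal Z:=\mathcal W\times\mathcal V$ and output $u$. The hypotheses are that $A_{CL}$ is Schur and that:

- I1) $\Omega_I\subseteq\varepsilon_s\mathcal S$ for some $\varepsilon_s\in(0,1)$;
- I2) $\mathcal B_\alpha\subseteq\Omega_I\ominus\mathcal N$ for some $\alpha>0$;
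- I3) $\bigoplus_{i=0}^N[I\ \ O]A_{CL}^iB_{CL}\mathcal Z\subseteq\beta(\Omega_I\ominus\mathcal N)$ for some $\beta\in(0,1)$ and all $N$;
- O1)–O4) some polyhedron $\Omega_O\supseteq\mathcal S_c(\mathcal W)\times\{0\}$ satisfies $A_{CL}\Omega_O\oplus B_{CL}\mathcal Z\subseteq\Omega_O$, $[I\ \ O]\Omega_O\subseteq\mathcal X$ and $C_{CL}\Omega_O\oplus D_{CL}\mathcal Z\subseteq\mathcal U$.

Our aim is to dispense with I3). A *policy* $\pi$ maps each finite record of measurements to an input. We call it *$(\mathcal X_0,\overline{\mathcal W})$-safe* if, with $\sigma\equiv1$, it keeps $x[k]\in\mathcal X$ and $u[k]\in\mathcal U$ for all $k\ge0$ whenever $x[0]\in\mathcal X_0$, $w[k]\in\overline{\mathcal W}$ and $v[k]\in\mathcal V$. Conditions O1)–O4) imply that the linear controller, started from the zero state, is $(\mathcal S_c(\mathcal W),\mathcal W)$-safe.

## III. Main Results

### A. Theoretical Aspects

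The design data are:

- integers $k_1\ge0$ and $T\ge1$;
- scalars $\delta>0$, $g\ge1$ and $\gamma\in(0,1)$;
- a polytope $\mathcal E\subseteq L$ with the origin in its interior relative to $L$;
- a polytope $\mathcal F\subseteq\mathbb R^n$ containing the origin.

From these, define
$$\mathcal H:=\mathcal F\oplus(-\mathcal E),\qquad \mathcal G:=\mathcal V\oplus\mathcal H,$$
$$\mathcal Q_0:=\mathcal H\oplus(g-1)\big(\mathcal G\oplus(-\mathcal G)\big),\qquad\mathcal Q:=\mathcal V\oplus\mathcal Q_0 .$$
We impose three conditions for estimation and two for return:

- E1) $\mathcal E\oplus\Pi\mathcal W\subseteq(1+\delta)A\mathcal E$;
- E2) $A^k\Pi_s(-\mathcal V)\oplus\bigoplus_{i=0}^{k-1}A^i\Pi_s\mathcal W\subseteq\mathcal F$ for all $k\ge k_1$;
- E3) $q:=M^T\big(\varphi_r(g)+(1+\delta)^{rT}-1\big)<1$;
- R1) $\mathcal W\oplus(\gamma^{-1}-1)\big(\mathcal X\oplus(-\mathcal S)\big)\subseteq\overline{\mathcal W}$;
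- R2) $\gamma^T\mathcal X\oplus\mathcal Q_0\subseteq\Omega_I\ominus\mathcal N$.

Condition R2) takes the place of I3). When $g=1$, its left-hand side can be chosen independently of $\mathcal V$, because the first term in E2) is made small by increasing $k_1$.

The controller runs several copies of a safe policy $\pi$. Copy $i\ge1$ has a weight $\mu_i>0$, an offset $o_i\in\mathbb R^n$ and its own record. We always write $\mu_0:=1-\sum_{i\ge1}\mu_i$.

---

**Algorithm 1:** Control during one activation, with $k$ counted from its start.

**Initialization.** Set $\hat x\gets y[0]$. Create one copy with weight $1$, offset $0$ and an empty record.

At each instant for which (2) gives $\sigma[k]=1$, proceed as follows.

**Test.** If $k<k_1$, go to Control. If $k=k_1$, set $\mathcal P\gets L$ and go to Correction. If $k>k_1$, go to Fading when $y[k]-\hat x\in\mathcal Q$, and to Correction otherwise.

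**Fading.** For every copy, set $\mu_i\gets\gamma\mu_i$ and $o_i\gets(o_i+(1-\gamma)\hat x)/\gamma$. Go to Control.

**Correction.** If $\mu_0>0$, create a copy with weight $\mu_0$, offset $-\hat x$ and an empty record. In all cases, set $\mathcal P\gets\mathcal P\cap(y[k]-\hat x-\mathcal G)$ and let $c$ be the centroid of $\mathcal P$. Set $\hat x\gets\hat x+c$ and $\mathcal P\gets\mathcal P-c$. Go to Control.

**Control.** Append $y[k]+o_i$ to the record of copy $i$, and let $u_i$ be the value of $\pi$ on that record. Apply $u[k]=\sum_{i\ge1}\mu_iu_i$. Then set
$$o_i\gets Ao_i+B(u_i-u[k]),\qquad \hat x\gets A\hat x+Bu[k],$$
and, if $k\ge k_1$, set $\mathcal P\gets A(\mathcal P\oplus\delta\mathcal E)$.

---

**Theorem III.1.** *Let $\pi$ be $(\mathcal S_c(\mathcal W),\overline{\mathcal W})$-safe, and let E1)–E3) and R1)–R2) hold. Then (2) and Algorithm 1 ensure a)–c) with $T_{\max}=k_1+(J+1)T$, where $J:=0$ if $r=0$, and otherwise*
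$$J:=\left\lfloor\frac{1}{\ln(1/q)}\ln\frac{\operatorname{vol}\big(L\cap(\mathcal G\oplus(-\mathcal G))\big)}{\operatorname{vol}\mathcal E}\right\rfloor .$$

For a linear policy, the copies merge into one.

**Corollary III.1.** *If $\pi$ is a linear time-invariant controller started from the zero state, a single instance of it implements all the copies. This instance is fed with $(1-\mu_0)y[k]+\mu_0\hat x$, and its state is multiplied by $\gamma$ at each Fading step.*

When $M=1$, as for the vehicle model of [1], the conditions reduce to I2), safety and small process noise.

**Theorem III.2.** *Suppose that $A$ has spectral radius at most one.*

1. *Assume I2), and let $\pi$ be $(\mathcal S_c(\overline{\mathcal W}),\overline{\mathcal W})$-safe; for example, let O1)–O4) hold for $\overline{\mathcal W}$. There is $c_0>0$, depending only on $A$, $\mathcal X$ and $\overline{\mathcal W}$, such that Algorithm 1 with suitable design data ensures a)–c) whenever*
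$$\mathcal W\subseteq\mathcal B_\varrho,\qquad\varrho=\frac{c_0\,\alpha}{\ln^n(2+1/\alpha)} .$$
2. *Let $\Omega_I=-\Omega_I$. The hands-off problem is solvable for some process noise set if and only if I2) holds and an $(\mathcal S_c(\overline{\mathcal W}),\overline{\mathcal W})$-safe policy exists for some $\overline{\mathcal W}$.*

**Remark III.1.** In point 1, the sets $\mathcal V,\mathcal D,\mathcal S,\Omega_I,\mathcal X,\mathcal U$ are unchanged. The price of removing I3) is a restriction on $\mathcal W$, which may be stronger than the one I3) itself imposes. No case covered by [1] is lost, however. If its hypotheses hold, take its controller as $\pi$ and take $k_1$ beyond its return time; the two procedures then coincide.

### B. Limits of Performance

We now ask how small $\Omega_I$ can be. Assume that $(A,B)$ is null controllable, and let $\nu\le n$ be the least integer such that $(A+BK)^\nu=O$ for some $K$. In particular, $\nu=1$ when $B$ has full row rank.

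Call $\Omega_I$ *attainable* if there is a set $\mathcal W$ such that, for every $\mathcal S\supseteq\Omega_I$ and every $\mathcal D$, the problem is solvable for some $\mathcal X$ and $\mathcal U$. Define
$$g^\star:=\inf\{g>0:\ g\mathcal N\text{ is attainable}\}.$$

**Theorem III.3.** *The following statements hold.*

1. *We have $1\le g^\star\le\max\{1,\frac r{r+1}M^\nu\}$. Moreover, $g^\star=1$ if $M^\nu\le\mathrm e/(\mathrm e-1)$.*
2. *We have $g^\star>1$ if $M\ge\mathrm e$, and also if $M>2$ and $\mathcal V=-\mathcal V$.*
3. *We have $g^\star\ge|\lambda|/2$ for every real eigenvalue $\lambda$ of $A$. Hence $g^\star=\max\{1,M/2\}$ when $r=\nu=1$.*
4. *Let $\mathcal V=[-1,1]^n$ with $n\ge2$, and let $a>2$. The chain $x_1^+=ax_1+x_2,\ x_2^+=x_3,\dots,\ x_n^+=u$ has $M=a$, $\nu=n$ and*
$$1+\tfrac12(a-2)a^{\nu-1}\le g^\star\le\tfrac12a^\nu .$$
5. *Let $A=B=I_n$, $\mathcal V=[-1,1]^n$, $\mathcal W=\bar w\mathcal V$ and $\Omega_I=(2+\alpha)\mathcal V$ with $\alpha>0$. If $\alpha\ge4n\bar w$, the problem is solvable for sufficiently large $\mathcal X$ and $\mathcal U$. If $\alpha<n\bar w\le1/2$, it is never solvable.*

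For fully actuated plants, points 1 and 2 locate the transition from $g^\star=1$ to $g^\star>1$ between $M=\mathrm e/(\mathrm e-1)$ and $M=\mathrm e$, in every dimension and for every noise polytope. Point 4 shows that the exponent $\nu$ cannot be lowered in general. Point 5 shows that some price in process noise is unavoidable: I3) with the measurement noise simply deleted from $\mathcal Z$ would only ask for $\alpha>\bar w$.

**Remark III.2.** Suppose that $A$ has a real eigenvalue $\lambda$ with $|\lambda|\ge1$, and let $\Omega_I=g\mathcal N$. Any causal controller which, left switched on, guarantees $y[k]\in\mathcal R_I$ at a prescribed instant $k\ge1$ needs
$$g\ge1+|\lambda|/2 .\tag{3}$$
This is shown at the end of the appendix. The hypotheses of [1, Thm. III.1] give such a guarantee for all large $k$, so they are subject to (3), however small $\mathcal W$ is.

## IV. Numerical Examples

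**An integrator with a coarse sensor.** Let $A=B=1$, and take symmetric intervals with the following radii.

| $\mathcal V$ | $\mathcal W$ | $\mathcal D$ | $\Omega_I$ | $\mathcal S$ | $\mathcal X$ | $\mathcal U$ |
|---|---|---|---|---|---|---|
| 1 | 1/200 | 1/2 | 5/2 | 3 | 4 | 5 |

Here $\Omega_I=\frac54\mathcal N$, so by (3) no linear controller of any order meets the hypotheses of [1].

The policy $u=-y$ gives $x[k+1]=w[k]-v[k]$, and it is $(\mathcal X,[-3,3])$-safe. On its own, it may never be switched off. Indeed, $x[0]=3$, $w\equiv0$ and $v[k]=(-1)^k$ give $|y[k]|\ge2$ for all $k$, while $\mathcal R_I=[-\frac32,\frac32]$.

Now choose $k_1=0$, $T=7$, $g=1$, $\gamma=2^{-1/2}$, $\delta=1/25$, $\mathcal F=\{0\}$ and $\mathcal E=[-\frac18,\frac18]$. Then E1) holds with equality, E2) is trivial, and $q=1.04^7-\frac12\approx0.816$. The left-hand sides of R1) and R2) have radii below $2.91$ and $0.48$, against the allowed $3$ and $0.5$. Theorem III.1 gives a)–c) with $J=14$ and $T_{\max}=105$.

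**An unbounded gap.** Let $\mathcal V=[-1,1]^2$, $s>0$ and
$$A=\begin{bmatrix}5/4&s\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$
Since $r=1$ and $M^\nu=25/16$, Theorem III.3 gives $g^\star=1$ for every $s$.

Take any linear controller with $A_{CL}$ Schur. Let $m_j<\infty$ be the supremum of $|x_j|$ over its zero-state responses to $v$. The trajectory $x[k]=(5/4)^{k-N}(1,0)^\top$, $v[k]=-x[k]$, for $0\le k\le N$, is admissible and has $u\equiv0$. Its free response at time $N$ tends to zero as $N\to\infty$, so $m_1\ge1$. The first state equation gives $\frac54m_1\le m_1+sm_2$, hence $m_2\ge1/(4s)$. Thus I3) with $\Omega_I=g\mathcal N$ requires $g\ge1+1/(8s)$, which is unbounded as $s\to0$.

## V. Conclusions and Future Work

For plants of spectral radius at most one and small process noise, constraint satisfaction and I2) suffice for hands-off control. For strongly unstable plants they do not suffice, whatever the controller.

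Two questions remain open. The first is the exact transition value of $M$ for fully actuated plants with several unstable modes. The second concerns cost: Algorithm 1 computes up to $J+1$ centroids of $r$-dimensional polytopes per activation, which is practical only for small $r$, and we have not analysed cheaper centres.

## Appendix

We use Grünbaum's inequality [9]: a closed half-space containing the centroid of a $p$-dimensional convex body contains at least the fraction $(p/(p+1))^p>1/\mathrm e$ of its volume. The first lemma adapts the usual cone comparison behind that inequality.

**Lemma A.1.** *Let $r\ge1$, and let $\mathcal C\subseteq L$ be a convex body with centroid $0$. Let $h\in\mathbb R^n$, $g\ge1$ and $0<s<b$, with $b\ge g(b-s)$. Then*
$$\operatorname{vol}\{p\in\mathcal C: s\le h^\top p\le b\}\le\varphi_r(g)\operatorname{vol}\mathcal C .$$

*Proof.* Let $\Phi$ be the distribution function of $h^\top p$, for $p$ uniform on $\mathcal C$. We may assume that $h\not\perp L$ and $\Phi(s)<1$, since otherwise the left-hand side is zero. Then $s$ is interior to the interval $h^\top\mathcal C$.

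By the Brunn–Minkowski inequality, $\Phi^{1/r}$ is concave on $[\min h^\top\mathcal C,\infty)$. A supporting line at $s$ has positive slope, so it has the form $\ell(t)=1-(t_1-t)/\Lambda$ with $t_1>s$ and $\Lambda>0$.

Clipping $\ell$ to $[0,1]$ and raising it to the power $r$ gives a distribution function that is at least $\Phi$ everywhere. Its mean $t_1-\Lambda/(r+1)$ is therefore at most $0$.

Put $b':=\min\{b,t_1\}$. By convexity of $t\mapsto t^r$,
$$\Phi(b)-\Phi(s)\le\ell(b')^r-\ell(s)^r\le1-\Big(1-\frac{b'-s}\Lambda\Big)^r .$$
The claim follows from
$$\frac{b'-s}{\Lambda}\le\frac{b'-s}{(r+1)b'}\le\frac{b-s}{(r+1)b}\le\frac1{(r+1)g}.\qquad\blacksquare$$

**Lemma A.2.** *Assume E1)–E3). Update $\hat x$ and $\mathcal P$ as in Algorithm 1, with $\sigma=1$ and arbitrary inputs.*

1. *At every Control step with $k\ge k_1$, we have $y[k]-\hat x\in\mathcal Q$.*
2. *If the updates run through time $k_1+(J+1)T$, then by that time some correction has been followed by $T$ consecutive instants without a correction.*

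*Proof.* Put $\tilde x:=x-\hat x$. Apart from corrections, it obeys $\tilde x^+=A\tilde x+w$. Corrections shift $\tilde x$ within $L$, and initially $\tilde x=-v[0]$. Hence E2) gives $\Pi_s\tilde x\in\mathcal F$ for $k\ge k_1$.

We claim that, from time $k_1$ on,
$$\Pi\tilde x+\mathcal E\subseteq\mathcal P.\tag{4}$$
This holds when $\mathcal P=L$. It survives the intersection in the Correction step, because
$$\Pi\tilde x+\mathcal E=y-\hat x-v-\Pi_s\tilde x+\mathcal E\subseteq y-\hat x-\mathcal G .$$
The subsequent shift moves both sides of (4) by $-c$. Finally, E1) gives
$$A\Pi\tilde x+\Pi w+\mathcal E\subseteq A\Pi\tilde x+(1+\delta)A\mathcal E\subseteq A(\mathcal P\oplus\delta\mathcal E),$$
so (4) survives the Control step. In particular, all centroids are well defined.

After a correction we have $y-\hat x\in\mathcal G\subseteq\mathcal Q$, since the centroid belongs to the intersected set. At the other instants after $k_1$, the Test step gives $y-\hat x\in\mathcal Q$. This proves point 1.

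If $r=0$, then $y-\hat x\in\mathcal V\oplus\mathcal F\subseteq\mathcal Q$ for all $k\ge k_1$, and point 2 follows. Let $r\ge1$. Denote the correction times by $k_1=\tau_0<\tau_1<\cdots$, and let $\mathcal P_j$ be the set just after the correction at $\tau_j$. Each $\mathcal P_j$ has centroid $0$, and $\mathcal P_0\subseteq L\cap(\mathcal G\oplus(-\mathcal G))$.

Suppose that $\ell:=\tau_{j+1}-\tau_j\le T$, and let $\mathcal P^-$ be the set just before the correction at $\tau_{j+1}$. By (4), $\mathcal P\oplus\delta\mathcal E$ always lies in a translate of $(1+\delta)\mathcal P$. Therefore
$$A^\ell\mathcal P_j\subseteq\mathcal P^-,\qquad\operatorname{vol}\mathcal P^-\le M^\ell(1+\delta)^{r\ell}\operatorname{vol}\mathcal P_j .$$

Before this correction, $\iota:=y-\hat x$ lies outside $\mathcal Q=\mathcal G\oplus(g-1)(\mathcal G\oplus(-\mathcal G))$. Separation gives a vector $h$ with
$$s:=h^\top\iota-\max h^\top\mathcal G>(g-1)\Delta,$$
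where $\Delta>0$ is the length of the interval $h^\top\mathcal G$. The set $\iota-\mathcal G$ lies in the slab $s\le h^\top p\le s+\Delta$.

Apply Lemma A.1 to $A^\ell\mathcal P_j$, and count all of $\mathcal P^-\setminus A^\ell\mathcal P_j$. This yields
$$\operatorname{vol}\mathcal P_{j+1}\le M^\ell\big(\varphi_r(g)+(1+\delta)^{r\ell}-1\big)\operatorname{vol}\mathcal P_j\le q\operatorname{vol}\mathcal P_j .$$
If point 2 failed, the first $J+1$ gaps would all be at most $T$. Then $\operatorname{vol}\mathcal P_{J+1}\le q^{J+1}\operatorname{vol}\mathcal P_0<\operatorname{vol}\mathcal E$, contradicting (4). $\blacksquare$

**Lemma A.3.** *For $\delta\in(0,1]$ and $\varepsilon>0$, there are $\varrho>0$, $k_1$ and $\mathcal E,\mathcal F\subseteq\mathcal B_\varepsilon$ such that E1)–E2) hold for all $\mathcal W\subseteq\mathcal B_\varrho$. If $A$ has spectral radius at most one, we may take $\varrho=c_A\delta^n\varepsilon$, where $c_A>0$ depends only on $A$.*

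*Proof.* All constants here depend only on $A$. Let $\mathcal F$ be a cube inscribed in $\mathcal B_\varepsilon$. Since $\sum_i\|A^i\Pi_s\|<\infty$, the sum over $i$ in E2) lies in $\frac12\mathcal F$ when $\varrho\le c_1\varepsilon$. The first term lies in $\frac12\mathcal F$ for all large $k$, which determines $k_1$.

If $r=0$, take $\mathcal E=\{0\}$. Otherwise, $\bar A:=((1+\delta/2)A|_L)^{-1}$ is Schur. Put $\kappa:=\sup_{j\ge0}\|\bar A^j\|$. Let $\mathcal C$ be a regular cross-polytope in $L$, centred at $0$, of radius $\varepsilon/\kappa$, and define
$$\mathcal E:=\operatorname{conv}\bigcup_{j\ge0}\bar A^j\mathcal C\subseteq\mathcal B_\varepsilon .$$
This is a polytope, because $\bar A^j\mathcal C\subseteq\mathcal C$ for all large $j$. From $\bar A\mathcal E\subseteq\mathcal E$ we get $\mathcal E\subseteq(1+\delta/2)A\mathcal E$. If $\varrho\le c_2\delta\varepsilon/\kappa$, then $\Pi\mathcal W\subseteq\frac\delta2A\mathcal C$, and E1) follows.

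When the spectral radius is at most one, the Jordan form gives $\|\bar A^j\|\le c_3(1+j)^{n-1}(1+\delta/2)^{-j}$. Hence $\kappa\le c_4\delta^{1-n}$. $\blacksquare$

### Proof of Theorem III.1

If $\sigma[k]=0$, then $x[k]\in y[k]-\mathcal V\subseteq\mathcal S$ by (2). This proves c), and it proves a) at those instants. It also shows that each activation starts in $\mathcal S_c(\mathcal W)$.

Fix an activation, and put $x_i:=x+o_i$ and $\tilde x:=x-\hat x$. We first check the identity
$$\sum_{i\ge1}\mu_io_i=\mu_0\hat x,\qquad\text{equivalently}\qquad x=\sum_{i\ge1}\mu_ix_i+\mu_0\tilde x.\tag{5}$$
It holds initially, and each step preserves it:

- Fading turns the sum $\sum_i\mu_io_i$ into $(\mu_0+(1-\gamma)(1-\mu_0))\hat x$, and this coefficient is the new $\mu_0$.
- Correction makes both the sum and $\mu_0$ vanish before $\hat x$ is changed.
- Control turns the sum into $\mu_0A\hat x+B(u-(1-\mu_0)u)=\mu_0(A\hat x+Bu)$.

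By Lemma A.2 and R2), at every Control step with $k\ge k_1$,
$$\tilde x\in\mathcal Q\oplus(-\mathcal V)=\mathcal N\oplus\mathcal Q_0\subseteq\Omega_I\subseteq\mathcal S.\tag{6}$$

Next, we show by induction that the values of $x_i$ at successive Control steps form a trajectory under $\pi$ that starts in $\mathcal S_c(\mathcal W)$, with process noise in $\overline{\mathcal W}$ and measurement noise in $\mathcal V$.

*Measurements.* Copy $i$ records $y+o_i=x_i+v$.

*Initial states.* The first copy starts at $x[0]$. A copy created at time $k>k_1$ starts at the value of $\tilde x$ before correction. By (6) at time $k-1$, this value belongs to $A\mathcal S\oplus\mathcal W\subseteq\mathcal S_c(\mathcal W)$.

*Transitions.* The Control step and the plant dynamics take $x_i$ to $x_i':=Ax_i+Bu_i+w$. Since $\mathcal W\subseteq\overline{\mathcal W}$ by R1), safety gives $x_i'\in\mathcal X$. Only a Fading step can modify this value, and it replaces $x_i'$ by
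$$x_i'+(\gamma^{-1}-1)(x_i'-\tilde x).$$
Fading leaves $\tilde x$ unchanged, so (6) applies. By R1), the total process noise seen by the copy lies in $\overline{\mathcal W}$. This completes the induction.

Safety now gives $x_i\in\mathcal X$ and $u_i\in\mathcal U$. Note that $\mu_0=0$ before time $k_1$. Convexity, (5), (6) and $0\in\mathcal U$ then give a).

To prove b), suppose that $\sigma[k]=1$ for $0\le k\le T_{\max}$. By Lemma A.2, some $k\in[1,T_{\max}]$ ends a run of $T$ Fading steps that follows a correction. At that instant $1-\mu_0=\gamma^T$, so (5) gives
$$y[k]=\sum_{i\ge1}\mu_i(x_i+v[k])+\mu_0(y[k]-\hat x)\in\gamma^T(\mathcal X\oplus\mathcal V)\oplus(1-\gamma^T)\mathcal Q .$$
The last set is contained in $\mathcal V\oplus\gamma^T\mathcal X\oplus\mathcal Q_0$, which lies in $\mathcal R_I$ by R2). Then (2) sets $\sigma[k]=0$, a contradiction. $\blacksquare$

### Proof of Corollary III.1

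Let $x_{K,i}$ be the controller state of copy $i$, and put $x_K:=\sum_{i\ge1}\mu_ix_{K,i}$. By linearity and (5), $x_K$ and $u$ obey the controller equations with input
$$\sum_{i\ge1}\mu_i(y+o_i)=(1-\mu_0)y+\mu_0\hat x .$$
Fading multiplies $x_K$ by $\gamma$. A new copy has zero state, so it leaves $x_K$ unchanged. $\blacksquare$

### Proof of Theorem III.2

*Point 1.* Choose $\gamma<1$ with $(\gamma^{-1}-1)(\mathcal X\oplus(-\mathcal X))\subseteq\frac12\overline{\mathcal W}$. Let $T\ge1$ be minimal with $\gamma^T\mathcal X\subseteq\mathcal B_{\alpha/2}$. Then $T\le C\ln(2+1/\alpha)$, where $C$ depends only on $\mathcal X$ and $\overline{\mathcal W}$.

Take $g=1$ and $\delta=1/(4nT)$. Since $M=1$, we have $q<\mathrm e^{1/4}-1/\mathrm e<1$, which is E3).

Lemma A.3 with $\varepsilon=\alpha/4$ gives E1)–E2) whenever $\mathcal W$ has radius at most $c_A\delta^n\alpha/4$. It also gives $\mathcal Q_0=\mathcal H\subseteq\mathcal B_{\alpha/2}$, so R2) follows from I2).

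The number $\alpha$ is bounded by the radius of $\mathcal X$. Hence a suitable $c_0$ ensures both the radius bound above and $\mathcal W\subseteq\frac12\overline{\mathcal W}$. The latter gives R1) and $\mathcal S_c(\mathcal W)\subseteq\mathcal S_c(\overline{\mathcal W})$, so Theorem III.1 applies.

*Point 2.* Sufficiency is point 1. Conversely, suppose that the problem is solvable for $\mathcal W$. When $d\equiv0$, an instant with $\sigma=0$ has the same dynamics as one with $\sigma=1$ and $u=0$. The entire hands-off scheme is therefore an $(\mathcal S_c(\mathcal W),\mathcal W)$-safe policy.

An activation starts if $x[k_0]\in\partial\mathcal S$ and $v[k_0]=0$. If $\mathcal R_I$ contained no translate of $\mathcal W\oplus\mathcal V$, then $w[k]$ and $v[k+1]$ could always be chosen so that $y[k+1]\notin\mathcal R_I$, contradicting b). Thus $\Omega_I\ominus\mathcal N$ contains a translate of $\mathcal W$. Being convex and symmetric, it contains $\frac12(\mathcal W\oplus(-\mathcal W))$, which gives I2). $\blacksquare$

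### Proof of Theorem III.3

**Upper bounds.** Let $g\ge1$ satisfy $M^\nu\varphi_r(g)<1$, and let $g'>g$. Take $T=\nu$, and take $\delta$ small enough for E3). Lemma A.3, with $\varepsilon$ small, supplies $\mathcal W$ and design data such that E1)–E2) hold and $\mathcal N\oplus\mathcal Q_0\subseteq g'\mathcal N$.

Run the estimator of Algorithm 1, but apply $u=K\hat x$, where $(A+BK)^\nu=O$. By Lemma A.2, within $T_{\max}$ steps either the activation ends, or a correction is followed by $\nu$ instants without one. At the last of these instants $\hat x=0$, so $y\in\mathcal Q\subseteq g'\mathcal N\ominus(-\mathcal V)$ and the activation ends.

Activations thus have bounded length and start in a bounded set. During them, $\hat x$ either follows a linear recursion or lies in $y-\mathcal Q$. Hence $x$ and $u$ are uniformly bounded, and $g'\mathcal N$ is attainable.

The two inequalities for $\varphi_r$ in Section II-A now give the upper bounds in points 1, 3 and 4.

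For point 5, use the same controller with $K=-I$, $T=g=1$, $k_1=0$, $\mathcal F=\{0\}$, $\delta=1/(4n)$ and $\mathcal E=4n\mathcal W$. Then E1)–E2) hold, $q<\mathrm e^{1/4}-1/\mathrm e<1$, and $\mathcal N\oplus\mathcal Q_0=(2+4n\bar w)\mathcal V$.

**Lower bounds.** Set $k_0=0$ and fix a causal controller. Call a state *consistent* if it ends an admissible trajectory that produces the measurements seen so far. All such trajectories share the same inputs. To refute b), it suffices to start an activation and then supply measurements outside $\mathcal R_I$ forever, while some state remains consistent.

If $\mathcal N\subseteq\mathcal S$, we can start with
$$y[0]\notin\mathcal R_S,\qquad y[0]-\tfrac12\mathcal V\subseteq\mathcal S.\tag{7}$$
Indeed, take a boundary point $y_b$ of the nonempty compact set $\mathcal R_S$, and choose $y[0]\in y_b-\frac12\mathcal V$ outside $\mathcal R_S$. All states in $y[0]-\frac12\mathcal V$ are then consistent.

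*Point 1.* If $g<1$, then $g\mathcal N$ contains no translate of $\mathcal N$. So $\mathcal R_I$ contains no translate of $\mathcal V$, and $v[k]$ can always defeat the test.

*Point 2.* Let $w\equiv0$. Let $L_+$, of dimension $p\ge1$, be the invariant subspace for the eigenvalues of modulus greater than one. Volumes are now taken in translates of $L_+$, where $A$ multiplies them by $M$.

Write $\mathcal V=\{v:h_i^\top v\le1\ \text{for all }i\}$ irredundantly. Since $\mathcal V$ is bounded, $\max_ih_i^\top x\ge c\|x\|$ for some $c>0$ and all $x$. Put $\psi:=1/2$ if $\mathcal V=-\mathcal V$, and $\psi:=1/\mathrm e$ otherwise; in the latter case, increase $\psi$ to $(p/(p+1))^p$. Under either hypothesis of point 2, $M\psi>1$. We need two facts.

(i) *There is $\varepsilon_0>0$ such that, if $\mathcal C$ is compact, has diameter at most $\varepsilon_0$ and satisfies $\min h_i^\top\mathcal C\ge\rho$, then some $y$ satisfies $\mathcal C\subseteq y-\mathcal V$ and $h_i^\top y\ge1+\rho$.*

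Fix a point $f_i$ in the relative interior of each facet of $\mathcal V$. Let $x_*$ minimize $h_i^\top x$ on $\mathcal C$, and take $y=x_*+f_i$. For $x\in\mathcal C$, the point $y-x$ satisfies the $i$-th inequality by the choice of $x_*$. It satisfies the others when $\varepsilon_0$ is small, because they are strict at $f_i$.

(ii) *There is $C>0$ such that, for every $\rho>0$ and every convex body $Z$ in a translate of $L_+$, some index $i$ satisfies*
$$\operatorname{vol}\{x\in Z:h_i^\top x\ge\rho\}\ge\big(\psi-C\rho(\operatorname{vol}Z)^{-1/p}\big)\operatorname{vol}Z.$$

For some $j$, the interval $h_j^\top Z$ has length $\Delta\ge c\operatorname{diam}Z\ge c(\operatorname{vol}Z)^{1/p}$. For $x$ uniform on $Z$, the density of $h_j^\top x$ is at most $p/\Delta$. This is because $Z$ contains the two cones joining any level section to a minimizer and a maximizer of $h_j^\top x$.

If $\mathcal V=-\mathcal V$, one of the normals $\pm h_j$ therefore retains a fraction at least $\frac12-p\rho/\Delta$.

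In general, let $z$ be the centroid of $Z$. If $c\|z\|\ge\rho$, then $h_i^\top z\ge\rho$ for some $i$, and Grünbaum's inequality applies directly. Otherwise, apply it to $\{x:h_j^\top x\ge h_j^\top z\}$. Moving the threshold to $\rho$ loses a fraction at most $(1+\|h_j\|/c)p\rho/\Delta$. This proves (ii).

Now choose $\omega>1$ below the moduli of all eigenvalues of $A|_{L_+}$, with $\omega^p<M\psi$. Choose a centred ellipsoid $\mathcal O\subseteq L_+$ of volume one with $(A|_{L_+})^{-1}\mathcal O\subseteq\omega^{-1}\mathcal O$, and put $b:=\max_i\max h_i^\top\mathcal O$. Fix $\kappa>0$, and then an integer $\ell$, such that
$$M(\psi-C\kappa\omega)\ge\omega^p,\qquad\omega^\ell\ge\max\{2,\,4b/\kappa\}.$$
Let $t>0$ be small. By (7), a set of the form $z_0+2t\mathcal O$ is consistent at time $0$. We show how to restore this situation after $\ell$ steps.

Put $Z_0:=z_0+t\mathcal O$. For $k=1,\dots,\ell$, use (ii) to select $i_k$, and set
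$$Z_k:=(AZ_{k-1}+Bu[k-1])\cap\{x:h_{i_k}^\top x\ge\kappa t\omega^k\}.$$
By induction and the choice of $\kappa$, we have $\operatorname{vol}Z_k\ge(t\omega^k)^p$.

On $\mathcal C_k:=Z_k\oplus2t\omega^{k-\ell}\mathcal O$ we have $h_{i_k}^\top x\ge\kappa t/2$. The diameters of $\mathcal C_1,\dots,\mathcal C_\ell$ are at most a fixed multiple of $t$. For small $t$, fact (i) thus provides $y[k]$ with
$$\mathcal C_k\subseteq y[k]-\mathcal V,\qquad h_{i_k}^\top y[k]\ge1+\kappa t/2.\tag{8}$$

Pick $z_\ell\in Z_\ell$. Traced backwards within translates of $L_+$, each point of $z_\ell+2t\mathcal O$ passes through $\mathcal C_k$ at every time $k\in[1,\ell]$. It starts in $Z_0\oplus2t\omega^{-\ell}\mathcal O\subseteq z_0+2t\mathcal O$. Hence $z_\ell+2t\mathcal O$ is consistent at time $\ell$, and the construction can be repeated forever.

On the other hand, $y\in g\mathcal N\ominus(-\mathcal V)$ implies $h_i^\top y\le1+(g-1)\max h_i^\top\mathcal N$ for all $i$. The constants $\kappa$ and $t$ do not depend on $g$. So (8) prevents release for all $g\ge1$ sufficiently close to $1$.

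*Points 3 and 4.* By point 1, we may assume $a:=|\lambda|>2$. Scale an eigenvector $\xi$ of $\lambda$ so that $\xi\in\partial\mathcal N$, and choose $h$ with $h^\top\xi=\max h^\top\mathcal N=1$. Then $-\mathcal V$ contains a translate of the segment $[0,1]\xi$.

Let $j\ge1$ be such that $h^\top A^iB=0$ for $0\le i\le j-2$. We may always take $j=1$. For the chain we may take $j=\nu$, with $\xi$ and $h$ along the first axis. It suffices to show that $g\mathcal N$ is not attainable whenever
$$2g<\theta\big((a-2)a^{j-1}+2\big)\quad\text{for some }\theta\in(0,1).\tag{9}$$

Take $\mathcal S=s\mathcal N$ with $s=g+2$. Let $w\equiv0$ and $x[0]=t\xi$, with $t\in I_0:=[s-\theta,s]$. Choose $y[0]$ so that $y[0]-\mathcal V\supseteq[s-\theta,s-\theta+1]\xi$. This segment leaves $\mathcal S$, so an activation starts.

The state is $x_t[k]=\lambda^kt\xi+f[k]$, where $f$ is the forced response. We choose nested intervals $I_k$ of length $\theta a^{-k}$. The states $x_t[k]$ with $t\in I_k$ form a translate of $[0,\theta]\xi$, so some $y[k]$ keeps all of them consistent. Release at time $k$ would imply
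$$I_k\subseteq\Theta_k:=\{t:|h^\top x_t[k]|\le g\},$$
where $\Theta_k$ is an interval of length $2ga^{-k}$. For $k<j$ this is impossible, since $h^\top f[k]=0$ and $t>g$.

When $I_k$ is chosen, for $k\ge1$, the inputs $u[0],\dots,u[k-1]$ already determine $\Theta_{k+j-1}$. The two end subintervals of $I_{k-1}$ of length $\theta a^{-k}$ are separated by a gap of length $\theta(a-2)a^{-k}$. By (9), one of them meets $\Theta_{k+j-1}$ in length less than $\theta a^{-(k+j-1)}$. Take it as $I_k$. Then $I_{k+j-1}\not\subseteq\Theta_{k+j-1}$, so release never occurs.

*Point 5.* Start from (7). In coordinate $i$, maintain at time $k$ a consistent interval of radius $((k-i)\bmod n)\,\bar w\le1/2$. The process noise enlarges each radius by $\bar w$ per step.

When $k\not\equiv i\pmod n$, report the midpoint of the interval. When $k\equiv i\pmod n$ and $k\ge1$, the radius has grown to $n\bar w$. Retain only an endpoint of modulus at least $n\bar w$, and add measurement noise of modulus one and of the same sign.

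Thus $\|y[k]\|_\infty\ge1+n\bar w>1+\alpha$ for all $k\ge1$, whereas $\mathcal R_I=(1+\alpha)\mathcal V$. $\blacksquare$

### Proof of (3)

As in the lower bound of point 1, we have $g\ge1$, so $\mathcal N\subseteq\mathcal S$. Define $\xi$ and $h$ as in points 3 and 4, and let $w\equiv0$. The segment $[0,1]\xi\subseteq\mathcal S$ can be made consistent at time $0$. Since $|\lambda|\ge1$, a translate of it can be kept consistent up to time $k-1$.

The interval $h^\top\mathcal V$ has length one. The possible values of $h^\top y[k]$ therefore span an interval of length at least $|\lambda|+1$. If all these measurements satisfy $y[k]-\mathcal V\subseteq g\mathcal N$, then $|\lambda|+2\le2g$. $\blacksquare$

## References

[1] A. Sperilă, S. Olaru and S. Drobot, "Set-based and dynamical feedback-augmented hands-off control," arXiv:2503.11795, 2025.

[2] M. Nagahara, D. E. Quevedo and D. Nešić, "Maximum hands-off control: A paradigm of control effort minimization," *IEEE Trans. Autom. Control*, 2016.

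[3] D. Q. Mayne, S. V. Raković, R. Findeisen and F. Allgöwer, "Robust output feedback model predictive control of constrained linear systems," *Automatica*, 2006.

[4] A. Ben-Tal, S. Boyd and A. Nemirovski, "Control of uncertainty-affected discrete time linear systems via convex programming," manuscript, 2005.

[5] S. Sadraddini and R. Tedrake, "Robust output feedback control with guaranteed constraint satisfaction," *Proc. HSCC*, 2020.

[6] D. P. Bertsekas and I. B. Rhodes, "Recursive state estimation for a set-membership description of uncertainty," *IEEE Trans. Autom. Control*, 1971.

[7] A. Yu. Levin, "On an algorithm for the minimization of convex functions," *Soviet Math. Dokl.*, 1965.

[8] D. J. Newman, "Location of the maximum on unimodal surfaces," *J. ACM*, 1965.

[9] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, 1960.

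[10] B. Letwin and V. Yaskin, "A generalization of Grünbaum's inequality," arXiv:2410.04741, 2024.

[11] D. Ho, H. M. Le, J. C. Doyle and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," *Proc. AISTATS*, 2021.

[12] H. N. Nguyen, P.-O. Gutman, S. Olaru and M. Hovd, "An interpolation approach for robust constrained output feedback," *Proc. IEEE CDC-ECC*, 2011.

[13] H. Sibai and E. Mallada, "Recurrence of nonlinear control systems: Entropy and bit rates," arXiv:2311.07425, 2023.

[14] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, 2004.
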